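\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}
\setlist{noitemsep,topsep=2pt}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Many Risk Aversions Does a No-Short Mean-Variance Investor Need?
Frontier Length and Minimax Loss of Growth under Bounded Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
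An investor who cannot fix a risk aversion in advance may run the Mean-Variance model for a finite set of coefficients and follow the one with the best empirical growth rate, as proposed by Lam (2024). This paper measures the growth given up by keeping only $K$ coefficients. It considers no-short portfolios of $m$ non-redundant assets whose gross returns lie in a fixed compact interval of positive numbers. If the set is predetermined, the worst-case loss does not tend to zero with $K$. If the set is chosen from the true mean and covariance, the minimax loss has order $K^{-1/2}$ up to $K=m\log_2 m$, order $\sqrt{m\log m}/K$ from there to $K=2^{m/3}$, and order $(m\log m)/K^2$ from $K=2^{m+1}$ onward. Between the two exponential thresholds, the loss lies between the last two expressions and its order is left open.\smallskip

These rates come from a geometric fact. In such markets, the greatest possible length of the efficient frontier, measured by the root mean square distance between portfolio returns, has order exactly $\sqrt{m\log m}$. For the lower bounds, we construct a frontier of this length with exponentially many teeth. Higher moments can then favor any one of the teeth while the mean and covariance stay fixed.
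\end{abstract}
\begin{center}
{\small\textit{Keywords}: Mean-Variance Portfolio, Risk Aversion, Growth Rate, Efficient Frontier, Minimax Bound.}
\end{center}

\section{Introduction}

This paper studies an investor who holds no-short Mean-Variance (M-V) portfolios over a long horizon and does not know which risk aversion gives the fastest growth of wealth. \citet{Lam2024} offers the following remedy. The investor keeps a finite set $\A$ of coefficients, re-estimates the portfolio
\[
b^{\alpha}=\operatorname*{argmax}_{b}\big(\ip{b}{\mu}-\alpha\ip{b}{\Sigma b}\big)
\]
for each $\alpha\in\A$ as data arrive, and follows the one with the highest empirical growth rate. When the empirical distributions converge and no asset is redundant, Corollary 1 of that paper gives this strategy the limiting growth rate of the best coefficient in $\A$. A later remark there suggests discretizing an interval $[0,a]$ to come close to the best coefficient overall. We ask how close a set of $K$ coefficients can come, and how it should be chosen.\smallskip

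Selecting an efficient portfolio by its expected logarithmic return goes back to \citet{Markowitz1959}. On historical data, \citet{Levy1979}, \citet{Pulley1983} and \citet{Kroll1984} find that M-V methods lose little against direct maximization of expected utility. Our benchmark is different: it is the best portfolio on the frontier itself, so the whole loss is due to the finiteness of $\A$. Small menus of efficient portfolios are designed by \citet{Diana2020} for consumers who compare expected returns subject to risk limits. The growth rate also depends on higher moments, which the M-V model does not see.\smallskip

The closest mathematical work concerns solution paths of convex programs with one parameter. \citet{Mairal2012} and \citet{Giesen2012} approximate the optimal objective within $\epsilon$ using order $\epsilon^{-1/2}$ parameter values, and \citet{Ndiaye2019} obtain grid guarantees for a second criterion, the validation error. These bounds depend on a prescribed compact interval of parameters, whereas the risk aversion here ranges over $(0,\infty)$. Exact paths can have exponentially many bends \citep{Gartner2012,Mairal2012}, and exact validation tuning of the Lasso is NP-hard \citep{Sharma2026}. A count of bends, however, does not say how much is lost by skipping one. Regularization paths of general convex functions can even have infinite length \citep{Bolte2022}. For the no-short frontier with bounded returns, we obtain matching upper and lower bounds that involve neither a parameter range nor a condition number.\smallskip

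\textbf{Paper organization and main results}. Throughout, gross returns lie in $[1-\rho,1+\rho]$ for a fixed $\rho\in(0,1)$, and covariance matrices are positive definite.
\begin{description}[font=\normalfont\itshape,leftmargin=2.2cm,style=sameline,itemsep=3pt]
\item[Section 2:] We define the minimax loss of growth $\mathcal R(K,m)$ for sets of $K$ coefficients chosen from the mean and covariance of $m$ assets, and relate it to online strategies.
\item[Section 3:] Every efficient frontier has length at most $10\rho\sqrt{m\log_2m}$. Spacing the coefficients along the frontier gives the upper bounds on $\mathcal R(K,m)$.
\item[Section 4.1:] Higher moments can hide the best risk aversion. In particular, every predetermined finite set loses a constant amount of growth in some market of two assets.
\item[Section 4.2:] We construct a long frontier with exponentially many teeth.
\item[Section 4.3:] The length bound is sharp, and, up to factors depending only on $\rho$,
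\[
\mathcal R(K,m)\asymp
\begin{cases}
\min\big\{K^{-1/2},\ \sqrt{m\log m}\,/K\big\}, & K\le 2^{m/3},\\[2pt]
(m\log m)/K^{2}, & K\ge 2^{m+1}.
\end{cases}
\]
\end{description}

\section{Model settings and the minimax problem}

Consider $m\ge2$ assets and the simplex $\mathcal B^m\coloneqq\{b\in\R^m_+:\sum_i b_i=1\}$. Fix $\rho\in(0,1)$, and let $\mathcal P_m$ be the set of distributions of the return vector $X$ on $[1-\rho,1+\rho]^m$ with a positive definite covariance matrix. Any nondegenerate compact interval of positive returns reduces to this form by scaling, which rescales the risk aversions and shifts all growth rates equally.

For $P\in\mathcal P_m$ with moments $(\mu,\Sigma)$ and $\alpha>0$, the M-V portfolio $b^\alpha\in\mathcal B^m$ is unique. We omit $\alpha=0$, where uniqueness can fail. Define
\[
W^P(b)\coloneqq\E^P\log\ip bX,\qquad G^P(\alpha)\coloneqq W^P(b^\alpha),\qquad
|b|_P^2\coloneqq\E^P\ip bX^2=\ip b\mu^2+\ip b{\Sigma b}.
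\]
Both $b^\alpha$ and the norm $|\cdot|_P$ depend on $P$ only through $(\mu,\Sigma)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbb I$ for an indicator.

\begin{defn}
The \emph{loss} of a nonempty finite set $\A\subset(0,\infty)$ and the \emph{minimax loss} are
\[
\ell(\A,P)\coloneqq\sup_{\alpha>0}G^P(\alpha)-\max_{\alpha\in\A}G^P(\alpha),\qquad
\mathcal R(K,m)\coloneqq\sup_{(\mu,\Sigma)}\ \inf_{|\A|\le K}\ \sup_{P}\ \ell(\A,P).
\]
Here $(\mu,\Sigma)$ ranges over the moments of members of $\mathcal P_m$, and $P$ ranges over the members with these moments.
\end{defn}

The investor thus chooses $\A$ knowing every input of the M-V model. This would settle the Sharpe ratio, the other criterion in \citet{Lam2024}, since it is a function of those inputs. For the growth rate, our bounds are expressed through
\[
\varepsilon(K,m)\coloneqq\frac{\sqrt{\min\{K,\ m\log_2m\}}}{K}.
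\]

\subsection{The loss as a limiting growth rate}

Let $x_1,x_2,\ldots\in[1-\rho,1+\rho]^m$ have empirical distributions $P_n$. The growth rate of a strategy $(b_n)$ after $n$ periods is $W_n\coloneqq n^{-1}\sum_{i\le n}\log\ip{b_i}{x_i}$.\smallskip

\textbf{Strategy with a set of risk aversions}. At time $2^j$, take a finite set $\A_j$ and choose $\alpha\in\A_j$ maximizing $G^{P_{2^j}}$. Hold the corresponding M-V portfolio of $P_{2^j}$ during the periods $2^j<i\le2^{j+1}$. Hold any portfolio initially, or when the empirical covariance is singular. This is the rule of \citet{Lam2024} with less frequent updates, and assertion (a) below is the counterpart of Corollary 1 there.

\begin{prop}
Assume $P_n\to P_\infty\in\mathcal P_m$ weakly.
\begin{enumerate}
\item If $\A_j=\A$ for all $j$, then $W_n\to\sup_\alpha G^{P_\infty}(\alpha)-\ell(\A,P_\infty)$.
\item Sets $\A_j$ of at most $K$ coefficients can be chosen from the empirical mean and covariance so that $\liminf_nW_n\ge\sup_\alpha G^{P_\infty}(\alpha)-\mathcal R(K,m)$.
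\end{enumerate}
\end{prop}

\begin{proof}
Weak convergence and equicontinuity in $b$ give $\sup_b|W^{P_n}(b)-W^{P_\infty}(b)|\to0$. Hence, uniformly in $b$ and $2^j<n\le2^{j+1}$,
\[
\sum_{2^j<i\le n}\log\ip b{x_i}=nW^{P_n}(b)-2^jW^{P_{2^j}}(b)=(n-2^j)W^{P_{2^j}}(b)+o(2^j).
\]
Thus $W_n$ differs by $o(1)$ from the time average of the numbers $\max_{\A_j}G^{P_{2^j}}$. For each $\alpha>0$, uniqueness of the M-V portfolio of $P_\infty$ and compactness give $G^{P_n}(\alpha)\to G^{P_\infty}(\alpha)$. This proves (a). For (b), choose $\A_j$ with loss at most $\mathcal R(K,m)+2^{-j}$ under every member of $\mathcal P_m$ having the moments of $P_{2^j}$.
\end{proof}

Every $P\in\mathcal P_m$ is almost surely the limiting distribution of an i.i.d.\ sample from it. The lower bounds below therefore describe a permanent loss of growth for a fixed set $\A$, even in i.i.d.\ markets.

\section{Length of the frontier and choice of risk aversions}

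Fix $P\in\mathcal P_m$. For $\tau\ge0$, let $b(\tau)$ minimize $\frac12\ip b{\Sigma b}-\tau\ip b\mu$ over $\mathcal B^m$, so that $b^\alpha=b(1/(2\alpha))$. We call this curve the \emph{frontier} and denote its length in $|\cdot|_P$ by $L(P)$. Let $M(\tau)$ and $V(\tau)$ be the mean and variance of the return of $b(\tau)$, and put $d_i\coloneqq\max_j\mu_j-\mu_i$. The polygonal structure in the next lemma is due to \citet{Markowitz1956}.

\begin{lem}\label{lem:basic}
The frontier has the following properties.
\begin{enumerate}
\item For $\tau<\tau'$, let $\Delta b$, $\Delta M$ and $\Delta V$ be the increments from $\tau$ to $\tau'$. Then
\[
\ip{\Delta b}{\Sigma\Delta b}\le(\tau'-\tau)\Delta M
\quad\text{and}\quad
2\tau\Delta M+\ip{\Delta b}{\Sigma\Delta b}\le\Delta V.
\]
In particular, $M$ and $V$ are nondecreasing.
\item The frontier is a continuous polygonal curve with at most $2^m$ vertices, including its endpoints, and $b(\tau)$ is constant for large $\tau$.
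\item If $b_i(\tau)>0$, then $\tau d_i\le2\rho^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Optimality gives $\ip{\Sigma b(\tau)}{\Delta b}\ge\tau\Delta M$ and $\ip{\Sigma b(\tau')}{\Delta b}\le\tau'\Delta M$. Subtracting yields the first inequality of (a). The second follows from $\Delta V=2\ip{\Sigma b(\tau)}{\Delta b}+\ip{\Delta b}{\Sigma\Delta b}$.

Continuity follows from (a). The optimality conditions say that $(\Sigma b)_i-\tau\mu_i\ge\lambda$ for some $\lambda$ and all $i$, with equality on the support of $b$. For a fixed support, the triples $(\tau,b,\lambda)$ satisfying them form a convex set. Since $b(\tau)$ is unique, each of the $2^m-1$ supports occurs on an interval, possibly empty, on which $b(\tau)$ is affine. On the unbounded interval it must be constant. This proves (b).

If $b_i(\tau)>0$ and asset $j$ has the greatest mean, the same conditions give $\tau d_i\le(\Sigma b)_j-(\Sigma b)_i$. Each of these covariances is at most $\rho^2$ in absolute value, which proves (c).
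\end{proof}

\begin{thm}\label{thm:length}
For every $P\in\mathcal P_m$, we have $L(P)\le10\rho\sqrt{m\log_2m}$.
\end{thm}

\begin{proof}
For $k\in\mathbb Z$, put $a_k\coloneqq2^k\big(M(2^{k+1})-M(2^k)\big)$. Over any partition of $[2^k,2^{k+1}]$, Lemma \ref{lem:basic}(a) and the Cauchy--Schwarz inequality bound the sum of the terms $\ip{\Delta b}{\Sigma\Delta b}^{1/2}$ by $\sqrt{a_k}$. The same lemma gives $2a_k\le V(2^{k+1})-V(2^k)$. Since $M$ increases by at most $2\rho$ and $V\le\rho^2$,
\[
L(P)\le2\rho+\sum_k\sqrt{a_k},\qquad\sum_ka_k\le\rho^2/2.
\]
Let $i(k)$ have the largest $d_i$ among the assets held by $b(2^k)$. Then $M(2^k)\ge\max_j\mu_j-d_{i(k)}$, so Lemma \ref{lem:basic}(c) yields
\[
a_k\le2^kd_{i(k)}\le2\rho^2.
\]
Call $k$ major if $2^kd_{i(k)}\ge4\rho^2/m$. Each asset equals $i(k)$ for at most $\log_2m$ major indices. By Cauchy--Schwarz, the major indices contribute at most $\rho\sqrt{(m\log_2m)/2}$ to $\sum_k\sqrt{a_k}$. The other indices belonging to one asset contribute at most the geometric sum $2\rho m^{-1/2}/(1-2^{-1/2})\le7\rho m^{-1/2}$. Therefore
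\[
L(P)\le2\rho+7\rho\sqrt m+\rho\sqrt{(m\log_2m)/2}\le10\rho\sqrt{m\log_2m}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:upper}
For all $K\ge1$ and $m\ge2$,
\[
\mathcal R(K,m)\le\frac{5\rho}{1-\rho}\,\varepsilon(K,m).
\]
If $K\ge2^{m+1}$, then also
\begin{equation}\label{eq:upper2}
\mathcal R(K,m)\le\frac{\sup_{P\in\mathcal P_m}L(P)^2}{2(1-\rho)^2K^2}\le\frac{50\rho^2}{(1-\rho)^2}\,\varepsilon(K,m)^2.
\end{equation}
\end{prop}

\begin{proof}
All the choices below depend only on $(\mu,\Sigma)$. Note that $|W^P(b)-W^P(b')|\le|b-b'|_P/(1-\rho)$.

The continuous nondecreasing function $\phi\coloneqq V+2\rho M$ increases by at most $5\rho^2$, and Lemma \ref{lem:basic}(a) gives $|\Delta b|_P^2\le\Delta\phi$. Divide the range of $\phi$ into $K$ equal intervals and choose a coefficient at the midpoint of each. Every frontier portfolio is then within $\rho\sqrt{5/(2K)}$ of a chosen one. Using arc length in place of $\phi$ gives the distance $L(P)/(2K)$. The better of the two choices proves the first bound.

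For $K\ge2^{m+1}$, choose all the vertices, together with $\lfloor K/2\rfloor$ points dividing the frontier into arcs of equal length. Consecutive chosen points $b,b'$ are joined by a straight segment of length at most $2L(P)/K$. Parametrize it by $[0,1]$. The second derivative of $W^P$ along it is at least $-|b-b'|_P^2/(1-\rho)^2$, so on the segment
\[
W^P\le\max\{W^P(b),W^P(b')\}+\frac{|b-b'|_P^2}{8(1-\rho)^2}.
\]
The endpoint $b(0)$ can be replaced by $b(\tau)$ for a small $\tau>0$, at a cost that tends to zero uniformly over the distributions with the given moments. This proves (\ref{eq:upper2}).
\end{proof}

\begin{rem*}
If $\alpha$ is confined to $[\alpha_1,\alpha_2]$, at most $2+\log_2(\alpha_2/\alpha_1)$ indices $k$ matter in the proof of Theorem \ref{thm:length}. That part of the frontier has length at most $2\rho+\rho\sqrt{1+\frac12\log_2(\alpha_2/\alpha_1)}$. A frontier of maximal length must therefore use risk aversions of very different magnitudes, as our construction does.
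\end{rem*}

\section{Markets that hide the best risk aversion}

\subsection{Changing the growth rate with fixed mean and covariance}

We first reduce the lower bounds to a geometric problem.

\begin{defn}
A \emph{configuration} consists of points $y_1,\dots,y_m$ of a Euclidean space with $\|y_i\|_1\le1$, and costs $d_1,\dots,d_m\ge0$. Put $y(b)\coloneqq\sum_ib_iy_i$. Its \emph{path} consists of the points $y^\tau\coloneqq y(b)$, $\tau>0$, where $b$ minimizes
\[
\Psi_\tau(b)\coloneqq\tfrac12\|y(b)\|^2+\tau\ip db\quad\text{over }\mathcal B^m.
\]
\end{defn}

Expanding around a minimizer gives
\begin{equation}\label{eq:strong}
\Psi_\tau(b)-\min\Psi_\tau\ge\tfrac12\|y(b)-y^\tau\|^2,
\end{equation}
so $y^\tau$ is well defined. Repeating a point together with its cost does not change the path.

\begin{lem}\label{lem:market}
There is $c_\rho>0$, depending only on $\rho$, with the following property. For every configuration of $m$ points and every sufficiently small $\iota>0$, there is a pair $(\mu,\Sigma)$ such that, for each $\tau^*>0$ and each $g$ with $\|g\|_1\le1$, some finitely supported $P\in\mathcal P_m$ with these moments satisfies
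\begin{equation}\label{eq:market}
G^P(\iota/\tau^*)-G^P(\iota/\tau)\ge c_\rho\Big(\ip g{y^\tau-y^{\tau^*}}+\|y^\tau-y^{\tau^*}\|^2\Big)-O(\iota),\quad\forall\tau>0.
\end{equation}
The constant in $O(\iota)$ depends only on the configuration and $\rho$.
\end{lem}

\begin{proof}
Set $\sigma\coloneqq\rho/15$ and $\beta\coloneqq\sigma/6$. Let $\tilde y_i$ be $y_i$ followed by $\iota$ times the $i$-th unit vector of $\R^m$, and extend $g$ by zeros. Put
\[
z_i\coloneqq(1,\beta\tilde y_i),\qquad\mu_i\coloneqq1-2\iota\sigma^2\beta^2d_i,\qquad X_i\coloneqq\mu_i+\sigma\ip{z_i}\xi,
\]
where $\xi$ is a centered random vector with identity covariance. For small $\iota$ we have $\|\tilde y_i\|_1\le2$, $\|z_i\|_1\le2$ and $1-\sigma\le\mu_i\le1$. The covariance $\Sigma_{ij}=\sigma^2\ip{z_i}{z_j}$ is positive definite and does not depend on the law of $\xi$.

The M-V portfolio $b$ for $\alpha=\iota/\tau$ minimizes $\Psi_\tau(b)+\iota^2\|b\|^2/2$, so $\Psi_\tau(b)\le\min\Psi_\tau+\iota^2/2$. By (\ref{eq:strong}),
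\begin{equation}\label{eq:perturb}
\|\tilde y(b^{\iota/\tau})-(y^\tau,0)\|\le2\iota,\quad\forall\tau>0.
\end{equation}

We now choose the law of $\xi$. Let $\tilde y^*,z^*,\mu^*$ be the averages of $\tilde y_i,z_i,\mu_i$ with the weights $b^*\coloneqq b^{\iota/\tau^*}$. Define
\[
p\coloneqq\frac{z^*}{\|z^*\|},\qquad D\coloneqq(\mu^*)^2-2\sigma^2\|z^*\|^2\in(0,1],\qquad\chi\coloneqq\frac{\sigma\|z^*\|^2}{\mu^*}\ge\sigma,
\]
\[
q'\coloneqq\frac\beta\chi\Big(\tilde y^*-\frac D8g\Big),\qquad q\coloneqq\big(-\beta\ip{\tilde y^*}{q'},\,q'\big).
\]
Then $q\perp p$, $\|p\|_1\le2$, $\|q'\|_1\le1/2$ and $\|q\|_1\le1$. Let $(U,H)$ take the values $(-\sqrt2,1)$, $(0,-1)$, $(\sqrt2,1)$ with probabilities $1/4$, $1/2$, $1/4$. These two variables are centered, uncorrelated and of unit variance. With an independent vector $\zeta$ of independent fair signs, put
\[
\xi\coloneqq Up+Hq+S\zeta,\qquad S\coloneqq\mathrm{Id}-pp^\top-\frac{qq^\top}{1+\sqrt{1-\|q\|^2}}.
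\]
Since $S^2=\mathrm{Id}-pp^\top-qq^\top$, the vector $\xi$ has identity covariance. Its coordinates are bounded in absolute value by $\sqrt2+1+(1+2+1)<7$. Hence $|X_i-1|\le\sigma+14\sigma=\rho$, and the law $P$ of $X$ belongs to $\mathcal P_m$.

The return of $b^*$ is $r^*=\mu^*+\sigma\|z^*\|U$. Direct calculation gives $\E(U/r^*)=-\sigma\|z^*\|/D$ and $\E(H/r^*)=\sigma\chi/D$. Therefore
\[
\E(\xi/r^*)=\frac\sigma D(\chi q-z^*),
\]
and the coordinates of this vector after the first are $-\sigma\beta g/8$.

Let $r$ be the return of any portfolio $b$, and put $\Delta\coloneqq\tilde y(b)-\tilde y^*$. Then $r-r^*=\ip{b-b^*}\mu+\sigma\beta\ip{(0,\Delta)}\xi$, where the first term is $O(\iota)$. Since returns are below $2$, we have $\log r\le\log r^*+(r-r^*)/r^*-(r-r^*)^2/8$. Taking expectations,
\[
W^P(b^*)-W^P(b)\ge\frac{\sigma^2\beta^2}8\big(\ip g\Delta+\|\Delta\|^2\big)-O(\iota).
\]
Together with (\ref{eq:perturb}), this proves the lemma with $c_\rho\coloneqq\sigma^2\beta^2/8$.
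\end{proof}

\begin{cor}\label{cor:fixed}
For every nonempty finite $\A\subset(0,\infty)$, there is $P\in\mathcal P_2$ with $\ell(\A,P)\ge c_\rho/2$.
\end{cor}

\begin{proof}
The points $0,1\in\R$ with costs $1,0$ have the path $y^\tau=\min\{\tau,1\}$. Apply (\ref{eq:market}) with $\tau^*=1$, $g=0$ and $\tau=\iota/\alpha$ for $\alpha\in\A$, and take $\iota$ small.
\end{proof}

Thus no predetermined discretization is uniformly close to optimal. For sets chosen from the moments, we use the following criterion.

\begin{cor}\label{cor:pigeon}
Consider a configuration of at most $m$ points and more than $K$ pairs $(\tau_\omega,g_\omega)$ with $\tau_\omega>0$ and $\|g_\omega\|_1\le1$. Suppose that, for each $\tau>0$, the inequality
\[
\ip{g_\omega}{y^\tau-y^{\tau_\omega}}+\|y^\tau-y^{\tau_\omega}\|^2<\epsilon
\]
holds for at most one $\omega$. Then $\mathcal R(K,m)\ge c_\rho\epsilon$.
\end{cor}

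\begin{proof}
Repeat points until there are $m$, and take the moments from Lemma \ref{lem:market}. If $|\A|\le K$, there is an $\omega$ for which the inequality fails at every $\tau=\iota/\alpha$ with $\alpha\in\A$. The distribution belonging to $(\tau_\omega,g_\omega)$ gives a loss of at least $c_\rho\epsilon-O(\iota)$. Let $\iota\to0$.
\end{proof}

\subsection{A long frontier with many teeth}

From here on, the constants in $O(\cdot)$ are absolute. It is convenient to use auxiliary variables that are exempt from the budget constraint. Let $Y$ be a matrix with nonzero columns $Y_j$, let $d\ge0$, and let $s(w)\coloneqq\sum_{j\in\mathcal S}w_j$ for a set $\mathcal S$ of indices. Call $w$ a \emph{solution} if, for some $\tau>0$, it solves
\begin{equation}\label{eq:program}
\min\big\{\tfrac12\|Yw\|^2+\tau\ip dw:\ w\ge0,\ s(w)=1\big\}.
\end{equation}

\begin{lem}\label{lem:embed}
Assume that every solution satisfies $\sum_j\|Y_j\|_1w_j\le B$, and that some $j_0\in\mathcal S$ has $d_{j_0}=0$ and $\|Y_{j_0}\|_1\le B$. Then there is a configuration, with one more point than there are variables, such that every point of its path has the form
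\begin{equation}\label{eq:pathpoint}
\frac{(\eta Yw,\ \eta-1)}{B+2},\qquad w\text{ a solution},\quad\frac1{1+B^2}\le\eta\le1.
\end{equation}
Moreover, every solution occurs in this way.
\end{lem}

\begin{proof}
The optimality conditions for (\ref{eq:program}) are
\begin{equation}\label{eq:kkt}
\ip{Y_j}{Yw}+\tau d_j\ge\lambda\,\mathbb I(j\in\mathcal S),\quad\text{with equality if }w_j>0.
\end{equation}
They imply $\lambda=\|Yw\|^2+\tau\ip dw\ge0$, and the index $j_0$ gives $\lambda\le B^2$. Consider also the program
\begin{equation}\label{eq:cone}
\min_{\hat w\ge0}\ \tfrac12\|Y\hat w\|^2+\tfrac12(s(\hat w)-1)^2+\tau'\ip d{\hat w}.
\end{equation}
It has a minimizer, because a quadratic function bounded below on a nonempty polyhedron attains its infimum \citep{Frank1956}. Every minimizer has $\eta\coloneqq s(\hat w)>0$, since a small weight on $j_0$ alone gives a value below $1/2$. For $\hat w=\eta w$, the optimality conditions of (\ref{eq:cone}) are exactly (\ref{eq:kkt}) with $\tau=\tau'/\eta$ and $\lambda=1/\eta-1$. As $\tau'$ varies, the minimizers of (\ref{eq:cone}) are therefore the vectors $w/(1+\lambda)$, where $w$ is a solution with multiplier $\lambda$.

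Put $\hat Y_j\coloneqq(Y_j,\mathbb I(j\in\mathcal S))$. Change variables to $b_j\coloneqq\|\hat Y_j\|_1\hat w_j/(B+1)$ and $b_0\coloneqq1-\sum_jb_j$. Every minimizer of (\ref{eq:cone}) has $b_0\ge0$. Take the points
\[
y_0\coloneqq\frac{(0,-1)}{B+2},\qquad y_j\coloneqq y_0+\frac{B+1}{B+2}\cdot\frac{\hat Y_j}{\|\hat Y_j\|_1},
\]
with costs $0$ and $(B+1)d_j/\big((B+2)^2\|\hat Y_j\|_1\big)$, respectively. Their $\ell_1$ norms are at most $1$, and $y(b)=(Y\hat w,s(\hat w)-1)/(B+2)$. Finally, $\Psi_{\tau'}(b)$ is the objective of (\ref{eq:cone}) divided by $(B+2)^2$.
\end{proof}

\textbf{Folding one coordinate}. For $t\in\R$ and $j\ge1$, define
\[
h_0(t)\coloneqq t,\qquad h_j(t)\coloneqq|h_{j-1}(t)-2^{-j}|,
\]
and let $u_j(t)$ and $v_j(t)$ be the positive and negative parts of $h_{j-1}(t)-2^{-j}$. For $t\in[0,1]$, the number $h_j(t)\le2^{-j}$ is the distance from $t$ to the odd multiples of $2^{-j}$. Repeated folding is a known device; see \citet{BenTal2001}, and \citet{Yarotsky2017} for its relation to $t^2$. Enforcing discrete choices through a convex quadratic minus a single square is an idea of \citet{Pardalos1991}. Here we need a version whose constants do not deteriorate with the number of folds.

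\begin{lem}\label{lem:fold}
For every $N\ge3$, there is a linear map $Z(s,t,u,v)$, with $s,t\in\R$ and $u,v\in\R^N$, such that:
\begin{enumerate}
\item The minimum of $\|Z(1,t,u,v)\|^2$ over $u,v\ge0$ is $t^2$ plus a constant. It is attained only at $(u(t),v(t))$.
\item The columns of $s$ and $t$ have $\ell_1$ norm $O(1)$. Those of $u_j$ and $v_j$ are nonzero and have $\ell_1$ norm $O(j)$.
\item Each of $t,u_j,v_j$ is a linear combination of $s$ and the coordinates of $Z$. The coefficients have $\ell_1$ norm $O(1)$ for $t$, and $O(N+1-j)$ for $u_j$ and $v_j$.
\end{enumerate}
\end{lem}

\begin{proof}
For $1\le j\le N$, set $\kappa_j\coloneqq\min\{j,N+1-j\}$, $\theta_j\coloneqq1+\kappa_j^{-2}$ and $\lambda_j\coloneqq\lambda_{j-1}/\theta_j^2$, with $\lambda_0\coloneqq1$. Since $\sum_j\kappa_j^{-2}\le4$, all $\lambda_j$ lie in $[e^{-8},1]$. Define the linear forms $H_0\coloneqq t$, $H_j\coloneqq u_j+v_j$ and $A_j\coloneqq H_{j-1}-2^{-j}s$. The coordinates of $Z$ are $\sqrt{\lambda_N}H_N$ and
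\[
p_j\coloneqq\sqrt{\lambda_j}\,\kappa_j(u_j-v_j-\theta_jA_j),\qquad
q_j\coloneqq\sqrt{\lambda_j\theta_j}\,\big(H_{j-1}/\kappa_j+\kappa_j2^{-j}s\big).
\]
For $s=1$, expanding the squares gives
\begin{align*}
p_j^2/\lambda_j&=(\kappa_j^2+1)(u_j-v_j-A_j)^2+4u_jv_j-H_j^2+\theta_jA_j^2,\\
q_j^2/\lambda_j&=\theta_j^2H_{j-1}^2-\theta_jA_j^2+\theta_j(\kappa_j^2+1)4^{-j}.
\end{align*}
The terms $\lambda_{j-1}H_{j-1}^2-\lambda_jH_j^2$ telescope, so
\[
\|Z\|^2=t^2+\sum_j\lambda_j\big[(\kappa_j^2+1)(u_j-v_j-A_j)^2+4u_jv_j\big]+\text{constant}.
\]
For $u,v\ge0$ the sum is nonnegative. It vanishes exactly when $u_j,v_j$ are the positive and negative parts of $A_j$ for every $j$. This proves (a).

Assertion (b) follows from $\kappa_j\le j$, $\theta_j\le2$ and $\sum_jj2^{-j}<\infty$. For (c), use
\[
H_{j-1}=\frac{\kappa_jq_j}{\sqrt{\lambda_j\theta_j}}-\kappa_j^22^{-j}s,\qquad
u_j-v_j=\frac{p_j}{\sqrt{\lambda_j}\,\kappa_j}+\theta_jA_j,\qquad u_j+v_j=H_j,
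\]
together with the coordinate $\sqrt{\lambda_N}H_N$ and the bounds $\kappa_j\le N+1-j$ and $\kappa_j^22^{-j}\le2$.
\end{proof}

A tooth $t^*$ can be recognized from the variables that vanish there. Define the linear form
\[
F_{t^*}(u,v)\coloneqq\sum_{j=1}^N2^{-(N-j)/2}\Big(u_j\,\mathbb I\big(u_j(t^*)=0\big)+v_j\,\mathbb I\big(v_j(t^*)=0\big)\Big).
\]

\begin{lem}\label{lem:teeth}
For $N\ge3$, there is a set $T_N\subset[1/4,3/4]$ of at least $2^{N-3}$ odd multiples of $2^{-N}$ such that, for $t^*\in T_N$ and $t\in[0,1]$,
\[
F_{t^*}(u(t),v(t))<2^{-N}/40\quad\Longrightarrow\quad|t-t^*|<2^{-N}/40.
\]
\end{lem}

\begin{proof}
Put $r_j\coloneqq2^{(N-j)/2}/20$. Among the $2^{N-2}$ odd multiples of $2^{-N}$ in $[1/4,3/4]$, keep those with $h_j(t^*)\ge r_j2^{-N}$ for all $1\le j<N$. At most $2r$ odd integers have absolute value less than $r$, and $[0,1]$ contains $2^{j-1}$ odd multiples of $2^{-j}$. Hence at most $\sum_{j<N}2^jr_j<2^{N-3}$ points are discarded.

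Suppose the premise holds. Since $u_N(t^*)=v_N(t^*)=0$, we have
\[
|h_{N-1}(t)-h_{N-1}(t^*)|=h_N(t)<2^{-N}/40.
\]
Assume inductively that $|h_j(t)-h_j(t^*)|=h_N(t)$ for some $1\le j<N$. As $h_j(t^*)\ge2^{-N}$, it follows that $h_j(t)\ge h_j(t^*)/2\ge r_j2^{-N-1}$. If $h_{j-1}(t)-2^{-j}$ and $h_{j-1}(t^*)-2^{-j}$ had opposite signs, the $j$-th term of $F_{t^*}$ would be at least $2^{-N}/40$. Their signs therefore agree, and the induction hypothesis passes to $j-1$. At $j=0$ it gives the conclusion.
\end{proof}

\textbf{Construction of the frontier}. The portfolio will climb through $I$ levels. At level $i$, a costly variable $f_i$ hedges auxiliary variables, the $k$-th of which needs $2^{-k}$ units of the hedge. As $\tau$ doubles, the portfolio passes from one auxiliary variable to the next, so each level yields order $\log I$ moves. Distant levels share their auxiliary variables, which keeps the number of assets small. Every move sweeps a common coordinate $t$, to which the folding is applied.

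Fix integers $I\ge256$ and $N\ge3$, and set
\[
k_0\coloneqq\lfloor\log_4I\rfloor\ge4,\qquad a\coloneqq\frac1{2Ik_0},\qquad\delta\coloneqq\sqrt{a/6}.
\]
Note that $8a4^{k_0}\le1$. Write $[i]$ for the residue of $i$ modulo $2^{k_0}$. The vector $w$ consists of $e_i,f_i$ for $1\le i\le I$, of $\gamma_{c,k}$ for residues $c$ and $1\le k\le k_0$, and of $u,v\in\R^N$. Since $k_02^{k_0}\le I$, there are at most $3I+2N$ variables. Put
\[
s_i\coloneqq e_i+f_i,\qquad s=s(w)\coloneqq\sum_is_i,\qquad t\coloneqq\sum_c\sum_{k\text{ odd}}\gamma_{c,k}.
\]
The coordinates of $Yw$ are
\[
\Lambda\coloneqq\sum_i\Big(1+\frac iI\Big)s_i+a\sum_{c,k}k\gamma_{c,k},\qquad
\nu_c\coloneqq\sum_{[i]=c}s_i-\sum_k\gamma_{c,k},\qquad
\pi_c\coloneqq\sum_k2^{-k}\gamma_{c,k}-\sum_{[i]=c}f_i,
\]
together with all $\delta s_i$, all $\delta\gamma_{c,k}$, and $\delta Z(s,t,u,v)$. The costs are given by
\[
\ip dw\coloneqq\sum_i\big(D_is_i+\delta^{4i}f_i\big),\qquad D_i\coloneqq\delta^{4i+2}\ \ (i<I),\qquad D_I\coloneqq0.
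\]

\begin{lem}\label{lem:climb}
For these data, the program (\ref{eq:program}) has the following properties.
\begin{enumerate}
\item Every solution has $t\le\sum_{c,k}\gamma_{c,k}\le1$ and $(u,v)=(u(t),v(t))$. The assumptions of Lemma \ref{lem:embed} hold with an absolute constant $B$.
\item For every $1\le i\le I$, every odd $k$ with $1\le k<k_0$, and every $t^*\in[1/4,3/4]$, there is a solution with $s_i=1$ and $\gamma_{[i],k}=t=t^*$.
\end{enumerate}
\end{lem}

\begin{proof}
The variables $u,v$ occur only in $Z$, so Lemma \ref{lem:fold}(a) determines them. After eliminating them, the objective on $s=1$ is, up to a constant, the convex function
\[
\Phi\coloneqq\frac12\Lambda^2+\frac12\sum_c(\nu_c^2+\pi_c^2)+\frac{\delta^2}2\Big(\sum_is_i^2+\sum_{c,k}\gamma_{c,k}^2+t^2\Big)+\tau\ip dw.
\]
Its partial derivatives are
\begin{align*}
\partial_{e_i}\Phi&=\Lambda(1+i/I)+\nu_{[i]}+\delta^2s_i+\tau D_i,\\
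\partial_{f_i}\Phi&=\partial_{e_i}\Phi-\pi_{[i]}+\tau\delta^{4i},\\
\partial_{\gamma_{c,k}}\Phi&=\Lambda ak-\nu_c+2^{-k}\pi_c+\delta^2\big(\gamma_{c,k}+t\,\mathbb I(k\text{ odd})\big).
\end{align*}
A feasible point is optimal exactly when two conditions hold. Among the variables $e_i,f_i$, every positive one has the smallest derivative. Each $\partial_{\gamma_{c,k}}\Phi$ is nonnegative, and it vanishes if $\gamma_{c,k}>0$.\smallskip

To prove (a), consider a solution. If $\pi_c<0$, then some $f_i$ with $[i]=c$ is positive and $\partial_{f_i}\Phi>\partial_{e_i}\Phi$, which is impossible. If $\nu_c<0$, then some $\gamma_{c,k}$ is positive and has a positive derivative, which is also impossible. Summing $\nu_c\ge0$ over $c$ gives $\sum_{c,k}\gamma_{c,k}\le1$. The columns of $e_i,f_i,\gamma_{c,k}$ are nonzero and have $\ell_1$ norm $O(1)$. Since $u_j+v_j\le2^{-j}$, Lemma \ref{lem:fold}(b) gives
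\[
\sum_j\|Y_j\|_1w_j=O(1)+\sum_{j=1}^NO(j)2^{-j}=O(1).
\]
The variable $e_I$ serves as $j_0$.\smallskip

To prove (b), let $c\coloneqq[i]$. For a number $\nu\in[0,1/4]$ to be fixed below, set
\[
s_i=1,\qquad\gamma_{c,k}=t^*,\qquad\gamma_{c,k+1}=1-t^*-\nu,
\]
and set all other $s_{i'}$ and $\gamma_{c',k'}$ to zero. Then $t=t^*$, $\nu_c=\nu$ and $1\le\Lambda\le3$. Define
\[
\psi_j\coloneqq\Lambda aj+\delta^2\big(\gamma_{c,j}+t^*\mathbb I(j\text{ odd})\big),\qquad
\Delta_j\coloneqq\psi_{j+1}-\psi_j,\qquad\pi\coloneqq2^{k+1}\Delta_k.
\]
Because $2\delta^2=a/3$, every $\Delta_j$ lies in $[\frac23\Lambda a,\frac43\Lambda a]$. The sequence $\psi_j+2^{-j}\pi$ has the increments $\Delta_j-2^{k-j}\Delta_k$. These are nonpositive for $j<k$, zero for $j=k$, and nonnegative for $j>k$. The minimum of the sequence is therefore attained at $k$ and $k+1$, and it satisfies
\[
0<\psi_k+2\Delta_k\le\Lambda a(k+3)\le3/I<1/4.
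\]
This minimum depends continuously on $\nu$, so the intermediate value theorem gives a $\nu\in[0,1/4]$ equal to it. Fix that $\nu$. We also have
\[
a\le\pi\le\tfrac43\Lambda a2^{k_0}\le2^{-k_0-1}.
\]
Since $\gamma_{c,k}+\gamma_{c,k+1}\ge3/4$, the number $f_i\coloneqq2^{-k}\gamma_{c,k}+2^{-k-1}\gamma_{c,k+1}-\pi$ lies in $(0,1)$. Put $e_i\coloneqq1-f_i$ and $\tau\coloneqq\pi\delta^{-4i}$.

Now $\pi_c=\pi$, so $\partial_{\gamma_{c,j}}\Phi=\psi_j+2^{-j}\pi-\nu$ is nonnegative and vanishes for $j=k,k+1$. For $c'\ne c$ we have $\nu_{c'}=\pi_{c'}=0$, so $\partial_{\gamma_{c',j}}\Phi>0$.

It remains to compare the levels. The choice of $\tau$ gives $\partial_{e_i}\Phi=\partial_{f_i}\Phi$ and $\tau D_i\le\delta^2$, while $\tau D_{i'}\ge\pi/\delta^2\ge6$ for $i'<i$. Recall that $1/I=2k_0a$. Both derivatives at a level $i'\ne i$ exceed $\partial_{e_i}\Phi$ by at least
\[
\begin{cases}
6-\Lambda-\nu-2\delta^2-\pi, & i'<i,\\
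\Lambda/I-\nu-2\delta^2\ge\Lambda a(2k_0-k-4), & i'>i,\ [i']\ne c,\\
\Lambda2^{k_0}/I-\pi-2\delta^2\ge\Lambda a2^{k_0}(2k_0-2), & i'>i,\ [i']=c.
\end{cases}
\]
All three quantities are positive, so the point is a solution.
\end{proof}

\subsection{The minimax loss of growth}

\begin{thm}\label{thm:main}
For each $\rho\in(0,1)$, there are constants $c_1,c_2>0$ such that, for all $m\ge2$ and $K\ge1$,
\[
c_1\,\varepsilon(K,m)^2\le\mathcal R(K,m)\le c_2\,\varepsilon(K,m).
\]
Moreover:
\begin{enumerate}
\item If $K\le2^{m/3}$, then $\mathcal R(K,m)\ge c_1\,\varepsilon(K,m)$.
\item If $K\ge2^{m+1}$, then $\mathcal R(K,m)\le c_2\,\varepsilon(K,m)^2$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. In the rest of the proof, $\asymp$ and $\gtrsim$ hide absolute constants.

Suppose first that $m<3072$. Apply Corollary \ref{cor:pigeon} to the two-point configuration of Corollary \ref{cor:fixed}, with $\tau_\omega=\omega/(K+1)$ and $g_\omega=0$ for $1\le\omega\le K+1$. This gives $\mathcal R(K,m)\ge c_\rho(2K+2)^{-2}$. Both lower bounds follow, since $m$ is bounded and, in (a), so is $K$.\smallskip

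Now let $m\ge3072$, and put $J(I)\coloneqq I\lfloor k_0/2\rfloor$. This is the number of pairs $(i,k)$ in Lemma \ref{lem:climb}(b). Choose the largest integer $I\in[256,m/12]$ with $J(I)\le K$, or $I=256$ if there is none, and write $J\coloneqq J(I)$. Let $N_*\ge3$ be the least integer with $J2^{N_*-3}>K$. Then
\[
\delta^{-2}\asymp J\asymp\min\{K,m\log_2m\},\qquad2^{N_*}\asymp K/J,\qquad N_*\le\log_2K+3.
\]
Consequently,
\begin{equation}\label{eq:scale}
\delta2^{-N_*}\asymp\sqrt J/K\asymp\varepsilon(K,m).
\end{equation}

To prove (a), use $N=N_*$ folds. Lemmas \ref{lem:embed} and \ref{lem:climb} give a configuration whose number of points is at most
\[
3I+2N+1\le m/4+2m/3+7\le m.
\]
Consider the triples $\omega=(i,k,t^*)$ with $t^*\in T_N$. There are more than $K$ of them. Each has a solution $w_\omega$ from Lemma \ref{lem:climb}(b), and hence a point $y^{\tau_\omega}$ on the path. Define the linear form
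\[
\Pi_\omega(w)\coloneqq(s-s_i)+(t-\gamma_{[i],k})+F_{t^*}(u,v).
\]
Its three terms are nonnegative for $w\ge0$, and they vanish at $w_\omega$.

A solution $w$ satisfies $\Pi_\omega(w)<2^{-N}/40$ for at most one $\omega$. Indeed, the first term forces $s_i>1/2$, which determines $i$. The third forces $|t-t^*|<2^{-N}/40$ by Lemma \ref{lem:teeth}, which determines $t^*$ and gives $t>1/5$. The second then forces $\gamma_{[i],k}>t/2$, which determines $k$.

By Lemma \ref{lem:fold}(c) and the bound $\sum_j2^{-(N-j)/2}(N+1-j)=O(1)$, we can write
\[
\delta\,\Pi_\omega(w)=B'\ip{g_\omega}{(Yw,s(w))},\quad\forall w,
\]
where $\|g_\omega\|_1\le1$ and $B'$ is an absolute constant. If $y^\tau$ has the form (\ref{eq:pathpoint}), then $\Pi_\omega(w_\omega)=0$ gives
\[
\ip{g_\omega}{y^\tau-y^{\tau_\omega}}=\frac{\eta\,\delta\,\Pi_\omega(w)}{B'(B+2)}\gtrsim\delta\,\Pi_\omega(w).
\]
Corollary \ref{cor:pigeon} therefore applies with $\epsilon\asymp\delta2^{-N}$, and (\ref{eq:scale}) proves (a).\smallskip

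For the lower bound valid for all $K$, use only $N=3$ folds, so that there are at most $m$ points. Let $t^*$ range over all multiples of $2^{-N_*}$ in $[1/4,3/4]$. There are again more than $K$ triples $\omega$. The solutions of two different triples differ by at least $2^{-N_*}$ in one of the quantities $s_i$ or $\gamma_{c,k}$. Call its two values $\varphi,\varphi'\in[0,1]$, and let $\eta,\eta'$ be the corresponding factors in (\ref{eq:pathpoint}). Both $\delta\eta\varphi$ and $\eta-1$ are coordinates of $(B+2)y^{\tau_\omega}$, so
\[
\frac{2^{-N_*}}{1+B^2}\le\eta|\varphi-\varphi'|\le|\eta\varphi-\eta'\varphi'|+|\eta-\eta'|
\le\frac{2(B+2)}\delta\,\|y^{\tau_\omega}-y^{\tau_{\omega'}}\|.
\]
The points $y^{\tau_\omega}$ thus have pairwise distances $\gtrsim\delta2^{-N_*}$. Corollary \ref{cor:pigeon} applies with $g_\omega=0$ and $\epsilon\asymp(\delta2^{-N_*})^2$, and (\ref{eq:scale}) completes the proof.
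\end{proof}

\begin{cor}
For each $\rho\in(0,1)$, there is $c_3>0$ such that, for all $m\ge2$,
\[
c_3\sqrt{m\log_2m}\le\sup_{P\in\mathcal P_m}L(P)\le10\rho\sqrt{m\log_2m}.
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:length}. For the lower bound, take $K=2^{m+1}$ and compare (\ref{eq:upper2}) with $\mathcal R(K,m)\ge c_1(m\log_2m)/K^2$.
\end{proof}

\begin{rem*}
The favored coefficients in these markets are the finitely many numbers $\iota/\tau_\omega$, and $\iota$ can be arbitrarily small. All the lower bounds on the loss therefore remain valid when risk aversions are capped at any fixed positive level, as in the discretization suggested by \citet{Lam2024}.
\end{rem*}

\section{Concluding remarks and open cases}

For no-short portfolios with returns in a fixed positive interval, these results show how far a finite set of risk aversions can take the strategy of \citet{Lam2024}. Enlarging a predetermined set does not drive its worst-case loss to zero. For a set chosen from the mean and covariance, the spacing rules of Proposition \ref{prop:upper} are optimal up to constants when $K\le2^{m/3}$ or $K\ge2^{m+1}$. At first, the loss falls like the inverse square root of the number of coefficients. Beyond about $m\log m$ coefficients, it falls like the inverse of that number. The inverse-square rate that one expects near a smooth maximum is guaranteed only when the number of coefficients is exponential in $m$.\smallskip

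Three questions remain open. We have not determined the order of $\mathcal R(K,m)$ for $2^{m/3}<K<2^{m+1}$. The constants have not been optimized, and their dependence on $\rho$ differs between the upper and lower bounds. Finally, the lower bounds concern sets chosen before any growth rate is evaluated. They do not cover a search that selects each new coefficient from the growth rates of the earlier ones.

\end{document}
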